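# The largest gap between capacity and Holevo information for channels with Kraus operators of bounded rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entanglement-breaking channels are those with Kraus operators of rank one. For them, the probability of correct decoding decays exponentially at every rate above the Holevo information $\chi$. Here we determine how much of this survives for finite-dimensional channels with Kraus operators of rank at most $k$. The sandwiched Rényi argument of Wilde, Winter, and Yang extends to give exponential decay above $\chi+\log k$, and we show that the term $\log k$ cannot be lowered for any $k\geq2$. For every $\varepsilon>0$ there is a channel, with output consisting of a classical register and one $k$-dimensional system, that has $\chi\leq\varepsilon$ and yet transmits quantum information without error at a rate of at least $\log k-\varepsilon$. The proof combines a chain of teleportations with secret sharing, carried out by measuring rows and columns of a grid of observables. It relies on a strong convergence theorem of Magee and Thomas and gives no bound on the input dimension.

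## 1 Introduction

A sender who uses product codewords can communicate over a quantum channel $\mathcal N$ at any rate below its Holevo information [1, 2],
$$\chi(\mathcal N)=\min_\sigma\max_\rho D(\mathcal N(\rho)\|\sigma).$$
At higher rates the success probability of such codes tends to zero [3, 4]. With entangled codewords, the threshold is the classical capacity
$$C(\mathcal N)=\lim_{n\to\infty}\tfrac1n\chi(\mathcal N^{\otimes n}).$$

Shor showed that $C=\chi$ for entanglement-breaking channels [5]. Wilde, Winter, and Yang [6] proved that the success probability for these channels decays exponentially above $\chi$, whatever the codewords. Their proof uses King's multiplicativity theorem [7, 8], together with the fact that Kraus operators of rank one keep this form when the output is sandwiched by a positive operator.

Kraus operators of rank at most $k$ have the same closure property, so they define the next classes on which to try the method. The simplest examples output a classical register and one quantum system of dimension $k$. For all these channels, the entanglement of formation bounds of [9, 10] give
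$$C(\mathcal N)\leq\chi(\mathcal N)+\log k. \tag{1}$$
The strong converse at $C$ is now known for every finite-dimensional channel [11, 12]. What remains to be settled is how far above $\chi$ it can lie.

Since Hastings' counterexample [13], it has been known that some correction to $\chi$ is needed. Wang obtained unbounded two-use gaps, including channels with $\chi\to0$ and $C\to\infty$ [14]. His output dimension grows, and the gap is a small fraction of its logarithm. Fang found a two-use gain of more than $0.00595$ bits with a five-dimensional output and a classical flag [15]; see also [16]. Additivity can also first fail beyond two uses (see [17, Appendix B] and the work of Wang used there). In the other direction, $C=\chi$ whenever the entire output is a qubit [18, 19].

To our knowledge, no earlier example approaches equality in (1) for any $k\geq2$. No two-use code can do so, because two uses gain at most $\frac12\log k$ per use.

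## 2 Summary of results

Say that a channel has *rank at most $k$* if it has a Kraus representation in which every operator has rank at most $k$. Our first result is the extension of [6] to this class. It involves the sandwiched Rényi Holevo information $\widetilde\chi_\alpha$, recalled in Section 3.

**Theorem 1.** *Let $\mathcal N$ and $\mathcal M$ be finite-dimensional channels, with $\mathcal N$ of rank at most $k$. For $\alpha\in(1,2]$,*
$$\widetilde\chi_\alpha(\mathcal N\otimes\mathcal M)\leq\widetilde\chi_\alpha(\mathcal N)+\widetilde\chi_\alpha(\mathcal M)+\log k .$$
*Every code of rate $R$ for $n$ uses of $\mathcal N$ satisfies*
$$p_{\rm succ}\leq2^{-n\frac{\alpha-1}{\alpha}\left(R-\widetilde\chi_\alpha(\mathcal N)-\log k\right)}.$$
*In particular, $p_{\rm succ}$ decays exponentially if $R>\chi(\mathcal N)+\log k$.*

Our main result is that the whole correction is necessary, even for channels that are nearly constant. We write $\pi$ for the maximally mixed state.

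**Theorem 2.** *For every integer $k\geq2$ and every $\varepsilon>0$, there is a finite-dimensional channel $\mathcal N$, whose output is a classical register and one $k$-dimensional quantum system, with the following properties.*

1. *Every input satisfies $D(\mathcal N(\rho)\|\pi)\leq\varepsilon$. Hence $\chi(\mathcal N)\leq\varepsilon$.*
2. *There are integers $n>r$ with $(r/n)\log k\leq\varepsilon$ such that $n$ uses of $\mathcal N$, with a suitable encoder and decoder, implement the identity channel on $(\mathbb C^k)^{\otimes(n-r)}$ exactly.*

For $k=2$, product codewords carry almost nothing through this channel, while entangled codewords turn it into an almost full-rate noiseless qubit channel. No shared entanglement with the receiver, and no feedback, is involved.

**Corollary 3.** *For every $k\geq1$, the supremum of $C(\mathcal N)-\chi(\mathcal N)$ over finite-dimensional channels of rank at most $k$ equals $\log k$. No smaller constant can replace $\log k$ in Theorem 1 for all $\alpha\in(1,2]$.*

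The proof of Theorem 2 has four steps. It helps to picture the $n$ channel uses as $n$ parties. They share the entangled input, cannot communicate, and each send a report to the receiver.

1. The parties teleport a block of $n$ qudits along a chain, each applying a random Clifford unitary. Each then outputs one qudit of the block. To recover $n-r$ qudits, the receiver needs the Clifford choices and a sum $\sum_if_i$ of Pauli corrections. Each $f_i$ is nearly uniform for every input, but it depends on the other parties' choices. So party $i$ cannot compute it.

2. We construct two measuring devices, one for the rows and one for the columns of a grid of observables. On a maximally entangled input, they agree where the row meets the column. In the regular representation of the relevant group, each device can be simulated with just one non-random entry per line, whose position is fixed in advance.

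3. The devices let the parties report $\sum_if_i$ without communicating, by additive secret sharing. The simulation shows that each report by itself is nearly uniform for every input.

4. Strong convergence replaces the regular representation by finite-dimensional ones, where maximally entangled inputs exist.

Several ingredients are borrowed. The chain is gate teleportation [20], and its analysis is the usual second-moment decoupling calculation. The sharing scheme is modeled on secure computation from oblivious transfer [21], and the grid on the Mermin–Peres square [22]. Passing from a regular representation to a finite channel follows [23, 14].

## 3 Preliminaries

**Entropies.** Logarithms are binary. For a completely positive map $\Phi$, let $\nu_\alpha(\Phi)=\max_\rho\|\Phi(\rho)\|_\alpha$. We use three facts from [6], valid for $\alpha\in(1,2]$. First,
$$\widetilde\chi_\alpha(\mathcal N)=\min_\sigma\frac{\alpha}{\alpha-1}\log\nu_\alpha\!\left(\sigma^{\frac{1-\alpha}{2\alpha}}\mathcal N(\cdot)\sigma^{\frac{1-\alpha}{2\alpha}}\right), \tag{2}$$
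where the support of $\sigma$ contains all outputs. Second, $\widetilde\chi_\alpha\to\chi$ as $\alpha\to1$. Third, every code of rate $R$ obeys
$$p_{\rm succ}\leq2^{-\frac{\alpha-1}{\alpha}\left(nR-\widetilde\chi_\alpha(\mathcal N^{\otimes n})\right)}. \tag{3}$$

**Weyl and Clifford operators.** Write $k=p_1\cdots p_\ell$ as a product of primes, with repetitions, and factor each qudit $\mathbb C^k$ accordingly. The Weyl operators $W_v$ on $n$ qudits are labeled by $V=\bigoplus_l\mathbb F_{p_l}^{2n}$. They satisfy $W_vW_w=\langle v,w\rangle W_wW_v$ for a nondegenerate bicharacter $\langle\cdot,\cdot\rangle$.

Let $\mathcal Y=\prod_l{\rm Sp}(2n,p_l)$. For each $y\in\mathcal Y$, fix a Clifford unitary $C_y$, a tensor product over $l$, with $C_yW_vC_y^\dagger\propto W_{yv}$. Each symplectic group acts transitively on nonzero vectors.

**Graph products.** Given a graph with a group at each vertex, the graph product is the free product of these groups, modulo the relations that groups at adjacent vertices commute. A *syllable* is a nontrivial element of a vertex group. A *swap* exchanges consecutive syllables from adjacent vertices. A word of syllables is *reduced* if no sequence of swaps brings together two syllables from the same vertex.

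By the normal form theorem [24], each element $\gamma$ has a reduced word, unique up to swaps. Let ${\rm In}(\gamma)$ be the set of vertices of those syllables that can be swapped to the front. Any two of these vertices are adjacent.

## 4 Subadditivity for channels of bounded rank

The following lemma is King's argument [7] with blocks of size $k$.

**Lemma 4.** *Let $\Phi$ and $\Psi$ be completely positive, and suppose that $\Phi$ has Kraus operators of rank at most $k$. For $\alpha>1$,*
$$\nu_\alpha(\Phi\otimes\Psi)^\alpha\leq k^{\alpha-1}\nu_\alpha(\Phi)^\alpha\nu_\alpha(\Psi)^\alpha .$$

**Proof.** It suffices to consider a pure input $\psi_{AA'}$. The Kraus operators of $\Phi$ send it to vectors $(K_x\otimes I)|\Omega_x\rangle$, where
$$|\Omega_x\rangle=\sum_{j=1}^{k_x}|j\rangle|e_{xj}\rangle,\qquad k_x\leq k,$$
and the $e_{xj}$ are orthonormal for each $x$.

Let $K=(K_1,K_2,\ldots)$, so that $KK^\dagger=\Phi(\psi_A)$. Let $Y=\bigoplus_xY_x$, with $Y_x=({\rm id}\otimes\Psi)(|\Omega_x\rangle\langle\Omega_x|)$. The output is $(K\otimes I)Y(K\otimes I)^\dagger$. By the Lieb–Thirring inequality, the trace of its $\alpha$th power is at most
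$${\rm Tr}\{((K^\dagger K)^\alpha\otimes I)Y^\alpha\}\leq\nu_\alpha(\Phi)^\alpha\max_x\|{\rm Tr}_2Y_x^\alpha\|_\infty .$$

The vector $\Omega_x$ has the same form in every basis of $\mathbb C^{k_x}$. So we may assume that $|1\rangle$ is a top eigenvector of ${\rm Tr}_2Y_x^\alpha$. Write $Y_x=X^\dagger X$ with $X=(X_1,\ldots,X_{k_x})$. Each $X_j^\dagger X_j$ is an output of $\Psi$, and $Y_x^\alpha=X^\dagger(XX^\dagger)^{\alpha-1}X$. Hölder's inequality bounds the top eigenvalue:
$${\rm Tr}\Big\{X_1X_1^\dagger\Big(\sum_jX_jX_j^\dagger\Big)^{\alpha-1}\Big\}\leq\nu_\alpha(\Psi)\,\big(k\,\nu_\alpha(\Psi)\big)^{\alpha-1}.\qquad\blacksquare$$

**Proof of Theorem 1.** Restrict the minimum in (2) for $\mathcal N\otimes\mathcal M$ to product states. Sandwiching does not increase the rank of a Kraus operator, so Lemma 4 gives the first inequality. Induction and (3) give the second. For the last assertion, take $\alpha$ close to one. $\blacksquare$

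## 5 A chain of teleportations

Fix $k\geq2$ and $\varepsilon>0$. Choose $r\geq1$ such that
$$\delta:=k^2\,2^{2-r}\leq\varepsilon/2,$$
and then $n>r$ such that $(r/n)\log k\leq\varepsilon$. Let $V_0\subset V$ consist of the labels supported on the first $n-r$ qudits, and let ${\rm pr}:V\to V_0$ be the coordinate projection.

Party $i$ has two registers $L_i,L_i'$ of $n$ qudits each, and a single qudit $Q_i$. It does the following.

1. It draws $y_i\in\mathcal Y$ uniformly and applies $C_{y_i}$ to $L_i$.
2. It measures $L_iL_i'$ in the Bell basis $(W_h^\dagger\otimes I)|\Phi\rangle$, obtaining $h_i\in V$. Here $\Phi$ is the standard maximally entangled vector.
3. It draws a uniform label $g_i\in V$ supported on the $i$th qudit, and applies the corresponding Weyl operator to $Q_i$.

Put $o_i=(h_i,g_i)$. For $\mathbf y=(y_1,\ldots,y_n)$, put $T_j=y_j\cdots y_1$ and $T_0={\rm id}$, and define
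$$f_i(\mathbf y;o_i)={\rm pr}\big(T_i^{-1}h_i+T_n^{-1}g_i\big)\in V_0 .$$

**Lemma 5.** *There is an encoding of $n-r$ qudits into the parties' registers such that they can be recovered exactly from $Q_1\cdots Q_n$, $\mathbf y$, and $\sum_if_i(\mathbf y;o_i)$.*

**Proof.** Put the message in $L_1$, padded with $r$ qudits in a fixed state, and call the result $\phi$. Maximally entangle $L_i'$ with $L_{i+1}$ for $i<n$, and $L_n'$ with $Q_1\cdots Q_n$. Teleportation leaves the output qudits in the state
$$W_{g_1+\cdots+g_n}W_{h_n}C_{y_n}\cdots W_{h_1}C_{y_1}\phi\ \propto\ C_{y_n}\cdots C_{y_1}W_e\phi,$$
where $e=\sum_i(T_i^{-1}h_i+T_n^{-1}g_i)$. The receiver undoes the Clifford unitaries, discards the last $r$ qudits, and corrects the Weyl error ${\rm pr}(e)=\sum_if_i$. $\blacksquare$

**Lemma 6.** *Fix $i$ and arbitrary values of $y_j$ for $j\neq i$. For every state $\rho$ of $L_iL_i'Q_i$, the resulting state $\omega$ of $(y_i,f_i,Q_i)$ satisfies $D(\omega\|\pi)\leq\delta$.*

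**Proof.** Let $d$ be the dimension on which $\omega$ acts. We have $D(\omega\|\pi)\leq\log(d\,{\rm Tr}\,\omega^2)$. By Parseval's identity, $d\,{\rm Tr}\,\omega^2$ is the average over $y_i$ of the squared moduli of the expectations of $\langle v,f_i\rangle P$, summed over $v\in V_0$ and the Weyl operators $P$ on $Q_i$.

The random label $g_i$ removes the terms with $v=0$ and $P\neq I$. It multiplies each other term by an average of phases.

For $v\in V_0$ we have $\langle v,{\rm pr}(T_i^{-1}h)\rangle=\langle T_iv,h\rangle$. Up to a phase and an adjoint, measuring this character of $h_i$ amounts to measuring $W_{T_{i-1}v}\otimes\overline{W}_{y_iT_{i-1}v}$ on the original input. Hence
$$d\,{\rm Tr}\,\omega^2-1\leq\mathbb E_{y_i}\sum_{v\in V_0\setminus\{0\}}\sum_P\left|{\rm Tr}\,\rho\,\big(W_{T_{i-1}v}\otimes\overline W_{y_iT_{i-1}v}\otimes P\big)\right|^2 .$$

Group the $v$ according to the nonempty set $J\subseteq\{1,\ldots,\ell\}$ of components in which they are nonzero. For each such $v$, the label $w=y_iT_{i-1}v$ is uniform over $\prod_{l\in J}(p_l^{2n}-1)$ values.

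Now extend the sum to all $v\in V_0$ and $w\in V$ supported in $J$. The operators that occur form a Weyl basis for a subsystem of dimension $k\prod_{l\in J}p_l^{2n-r}$. By Parseval's identity again, their squared expectations sum to at most this dimension. Therefore
$$d\,{\rm Tr}\,\omega^2-1\leq k\sum_{J\neq\emptyset}\prod_{l\in J}\frac{p_l^{2n-r}}{p_l^{2n}-1}\leq k\,2^\ell\,2^{1-r}\leq k^2\,2^{1-r}.$$
The claim follows from $\log(1+x)\leq2x$. $\blacksquare$

## 6 Row and column measurements

Let $G$ be a finite abelian group, written additively, with character group $\widehat G$. Let $t$ be a large integer. Consider a grid with row and column sets
$$\mathsf R=\{1,\ldots,2^{13}\},\qquad\mathsf C=\mathcal Y\times\{1,\ldots,t^4\}.$$
Two distinct cells are adjacent if they share a row or a column. Let $\Gamma$ be the graph product with a copy of $\widehat G$ in each cell.

A unitary representation $\varphi$ of $\Gamma^t$ determines $G$-valued observables $X_\tau(u,\mu)$ for $1\leq\tau\leq t$, $u\in\mathsf R$, and $\mu\in\mathsf C$. Namely, a character $\theta$ in cell $(u,\mu)$ of the $\tau$th factor is represented by $\theta(X_\tau(u,\mu))$. Two of these observables commute if they share a row or a column, or if they have different $\tau$.

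The **row device** draws $\mathbf u=(u_1,\ldots,u_t)\in\mathsf R^t$ uniformly and measures row $u_\tau$ in factor $\tau$. It returns $\mathbf u$ and
$$Z(\mu)=\sum_\tau X_\tau(u_\tau,\mu),\qquad\mu\in\mathsf C .$$

The **column device** is given $y\in\mathcal Y$ and draws $s\in\{1,\ldots,t^4\}$ uniformly. It measures the column $\mu=(y,s)$ in every factor. It returns $s$ and
$$Z'_\tau(u)=X_\tau(u,\mu),\qquad u\in\mathsf R,\quad 1\leq\tau\leq t.$$

Suppose that $\varphi$ is finite-dimensional, the column device uses the complex conjugates of the spectral projectors, and the two devices receive a maximally entangled state. Then their outcomes agree in every common cell, so
$$Z(\mu)=\sum_\tau Z'_\tau(u_\tau),\qquad\mu=(y,s). \tag{4}$$

### 6.1 Simulating the devices in the regular representation

Pairwise adjacent cells lie in one row or in one column. In particular this holds for ${\rm In}(\gamma)$.

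If ${\rm In}(\gamma)$ has at least two cells in one column, call that column the *label* of $\gamma$. Otherwise give $\gamma$ a fixed default label. Call $\gamma$ *good for row $u$* if ${\rm In}(\gamma)$ either misses row $u$ or has at least three cells in one column. Otherwise call it *bad for row $u$*.

**Lemma 7.** *Each $\gamma\in\Gamma$ is bad for at most two rows. Suppose that $\theta\neq1$ lies in the subgroup generated by row $u$, and that both $\gamma$ and $\theta\gamma$ are good for row $u$. Then $\theta$ is supported on a single cell $(u,\mu)$, and both $\gamma$ and $\theta\gamma$ have label $\mu$.*

**Proof.** If ${\rm In}(\gamma)$ meets three rows, it lies in a column and $\gamma$ is good for every row. Otherwise $\gamma$ can be bad only for the at most two rows that ${\rm In}(\gamma)$ meets.

For the second assertion, take an element $\gamma_0$ with the fewest syllables in the coset of the row subgroup containing $\gamma$. Then ${\rm In}(\gamma_0)$ misses row $u$. For any $\theta'$ in the row subgroup, the concatenation $\theta'\gamma_0$ is therefore reduced, and
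$${\rm supp}\,\theta'\subseteq{\rm In}(\theta'\gamma_0)\subseteq{\rm supp}\,\theta'\cup{\rm In}(\gamma_0).$$

Suppose that $\theta'\neq1$ and $\theta'\gamma_0$ is good. Then ${\rm In}(\theta'\gamma_0)$ consists of at least three cells of one column $\mu$. So $\theta'$ is supported on $(u,\mu)$, and ${\rm In}(\gamma_0)$ has two cells in column $\mu$. Thus $\mu$ is the label of both $\gamma_0$ and $\theta'\gamma_0$.

Write $\gamma=\theta_1\gamma_0$ and $\theta\gamma=\theta_2\gamma_0$. At least one of $\theta_1,\theta_2$ is nontrivial. Applying the preceding paragraph to each nontrivial one proves the claim. $\blacksquare$

The same statement holds with rows and columns exchanged.

Now let the devices use the left regular representation on $\ell^2(\Gamma^t)$. Give the basis vector $(\gamma_1,\ldots,\gamma_t)$ the label shared by more than half of its entries, or a default label if there is none. We define two ideal devices.

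The **ideal row device** first measures this label $\mu^*$. It then measures column $\mu^*$ in every factor. Only afterwards does it draw $\mathbf u$. It sets $Z(\mu^*)=\sum_\tau X_\tau(u_\tau,\mu^*)$ and chooses all other entries of $Z$ independently and uniformly.

The **ideal column device** first measures, in each factor $\tau$, the row label $u_\tau^*$. It then measures that row. Only afterwards does it read $y$ and draw $s$. It sets $Z'_\tau(u_\tau^*)=X_\tau(u_\tau^*,(y,s))$ and chooses all other entries independently and uniformly.

In both cases, the quantum measurement is independent of $y$ and of the device's random choices.

**Lemma 8.** *Let the input of a device be arbitrarily entangled with another system, which is retained. Replacing the row device by its ideal version changes the joint output by at most $2^{1-t}$ in trace distance. For the column device, and for each $y$, the change is at most $3t^{-3/2}$.*

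**Proof.** Suppose that two measurements have the same effects after compression by a projector $\Pi$. By the gentle measurement lemma, their outputs on $\rho$ are within trace distance $2\sqrt{{\rm Tr}(I-\Pi)\rho}$. It suffices to compare the Fourier transforms of the effects.

For the row device, fix $\mathbf u$. Let $\Pi_{\mathbf u}$ project onto the basis vectors for which fewer than $t/4$ of the entries $\gamma_\tau$ are bad for their row $u_\tau$. By Lemma 7, each entry is bad with probability at most $2^{-12}$ over the choice of $u_\tau$, and these events are independent. Hence
$$\mathbb E_{\mathbf u}(I-\Pi_{\mathbf u})\leq2^t\,(2^{-12})^{t/4}I=4^{-t}I .$$

Let $\theta\in\widehat G^{\mathsf C}$ be nontrivial. The Fourier coefficient $F(\theta)$ of the real measurement multiplies each $\gamma_\tau$ on the left by the copy of $\theta$ in row $u_\tau$. The ideal coefficient is $P_\mu F(\theta)P_\mu$ if $\theta$ is supported on the single column $\mu$, where $P_\mu$ projects onto label $\mu$. It is zero for all other $\theta$.

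Suppose that a basis vector and its image under $F(\theta)$ both lie in the range of $\Pi_{\mathbf u}$. Then both are good in more than $t/2$ common factors. By Lemma 7, $\theta$ is supported on one column $\mu$, and both vectors have majority label $\mu$. So the real and ideal coefficients agree after compression by $\Pi_{\mathbf u}$. Averaging over $\mathbf u$ and using concavity of the square root gives the first bound.

For the column device, let $\Pi_s$ project onto the basis vectors all of whose entries are good for column $(y,s)$. The transposed form of Lemma 7 shows, in each factor separately, that the compressed coefficients agree. It also gives
$$\mathbb E_s(I-\Pi_s)\leq\frac{2t}{t^4}\,I .$$
The second bound follows. $\blacksquare$

The row device returns $O(t^4)$ bits and the column device $O(t)$ bits. For both devices, the product of error and output length thus tends to zero. This is the reason for using $t$ copies of the grid.

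## 7 Reporting the sum of the corrections

Take $G$ to be the group of *tables*, that is, functions $\mathcal Y^n\to V_0$. For $A\in G$, let $A|_{j\to y}$ be the table obtained by setting the $j$th argument to $y$. This operation is a homomorphism of $G$.

For each ordered pair $(i,j)$ with $i\neq j$, give party $i$ a row device and party $j$ a column device. Every device acts on its own input register.

After the operations of Section 5, party $i$ knows the table $A_i^0=f_i(\,\cdot\,;o_i)$. The parties update their tables in rounds $j=1,\ldots,n$. The rounds are local bookkeeping, and no party receives anything from another.

- In round $j$, each party $i\neq j$ runs its row device for $(i,j)$ and draws a uniform $a_{ij}\in G$. It reports $\mathbf u$ and
$$c(\mu)=A_i^{j-1}|_{j\to y}-a_{ij}+Z(\mu)\qquad\text{for all }\mu=(y,s)\in\mathsf C. \tag{5}$$
It sets $A_i^j=a_{ij}$.

- For each $i\neq j$, party $j$ runs its column device for $(i,j)$ with $y=y_j$ and draws uniform $a'_{ij1},\ldots,a'_{ijt}\in G$. It reports $s$ and
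$$d_\tau(u)=Z'_\tau(u)+a'_{ij\tau}\qquad\text{for all }\tau,u. \tag{6}$$
It sets
$$A_j^j=A_j^{j-1}|_{j\to y_j}+\sum_{i\neq j}\sum_\tau a'_{ij\tau}.$$

Finally, party $i$ reports $y_i$ and the value $b_i\in V_0$ of $A_i^n$ at a fixed point of $\mathcal Y^n$. It also outputs $Q_i$.

These operations define a channel $\mathcal N_i$. Its output is a classical register and one qudit. The output space is the same for every $i$ and does not depend on the representations.

**Proposition 9.** *Suppose that each pair of devices uses a finite-dimensional representation and a maximally entangled input, as in (4). Then the reports determine $\mathbf y$ and $\sum_if_i(\mathbf y;o_i)$.*

**Proof.** For the pair $(i,j)$, the receiver knows $\mathbf u$ and $\mu=(y_j,s)$. By (4), (5), and (6), it can compute
$$c(\mu)-\sum_\tau d_\tau(u_\tau)=A_i^{j-1}|_{j\to y_j}-a_{ij}-\sum_\tau a'_{ij\tau}.$$
Summing over $i\neq j$, it learns
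$$\Big(\sum_iA_i^{j-1}\Big)\Big|_{j\to y_j}-\sum_iA_i^j .$$
After $n$ rounds, it therefore knows the difference between the constant table $\sum_if_i(\mathbf y;o_i)$ and the table $\sum_iA_i^n$. The $b_i$ supply the value of the latter at the fixed point. $\blacksquare$

### 7.1 A single report is nearly uniform

**Proposition 10.** *Let every device use the regular representation. Then, for each $i$,*
$$\sup_\rho D(\mathcal N_i(\rho)\|\pi)\leq\delta+o(1)\qquad(t\to\infty).$$

**Proof.** We first replace the $2(n-1)$ devices of party $i$ by their ideal versions, one at a time.

A device's measurement result enters the output only through its own block, (5) or (6). The marginal of the rest of the output is therefore unchanged by the replacement. The change in output entropy equals the change in the entropy of that block conditioned on the rest.

A row block has $O(t^4)$ bits and a column block has $O(t)$ bits, since $G$, $\mathcal Y$, and $n$ do not depend on $t$. Lemma 8 and the continuity bound of Theorem 14 show that each replacement changes the entropy by $o(1)$, uniformly in $\rho$. It remains to prove the bound $\delta$ when all devices are ideal.

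Condition on the results of their initial measurements. By convexity of relative entropy, it suffices to treat one set of results, with an arbitrary state on $L_iL_i'Q_i$.

The row device for $(i,j)$ now has a fixed column $\mu_j^*=(y_j^*,s_j^*)$. Its entry $Z(\mu_j^*)$ is a fixed function of $\mathbf u$. Each column device has fixed rows $u_\tau^*$, and its entries $Z'_\tau(u_\tau^*)$ are fixed functions of $(y_i,s)$. All other device entries are independent and uniform.

Let $\Theta$ be the whole classical report except for $y_i$ and $b_i$. We claim that $\Theta$ is uniform and independent of $(y_i,o_i,Q_i)$. Go through the rounds in order. The choices $\mathbf u$ and $s$ are fresh and uniform. Each entry $c(\mu_j^*)$ contains the fresh uniform summand $-a_{ij}$. Each entry $d_\tau(u_\tau^*)$ contains a fresh uniform summand $a'$. Every other entry contains its own uniform device entry. This proves the claim.

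Next solve (5) at $\mu_j^*$ for $a_{ij}$. For $j\neq i$, this gives
$$A_i^j=A_i^{j-1}|_{j\to y_j^*}+(\text{a function of }\Theta).$$
Solving (6) at $u_\tau^*$ for the $a'$ gives
$$A_i^i=A_i^{i-1}|_{i\to y_i}+(\text{a function of }\Theta\text{ and }y_i).$$
By induction over the rounds,
$$b_i=f_i(y_1^*,\ldots,y_{i-1}^*,y_i,y_{i+1}^*,\ldots,y_n^*;o_i)+\kappa(\Theta,y_i)$$
for some function $\kappa$.

Subtracting $\kappa$ permutes the classical outputs. After this permutation, the output is the tensor product of a uniform $\Theta$ with a state $\omega$ of the form in Lemma 6. Its relative entropy to $\pi$ is therefore at most $\delta$. $\blacksquare$

## 8 Final steps for the finite-dimensional channel

Fix $t$ so large that the bound in Proposition 10 is less than $\varepsilon$ for every $i$.

**Reduction to finitely many norms.** Let $K_i$ be the closure of the set of outputs of $\mathcal N_i$ in the regular representation. It is compact and convex. It is disjoint from the compact set
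$$\mathcal S=\{\omega:D(\omega\|\pi)\geq\varepsilon\}.$$
Each point of $\mathcal S$ is strictly separated from $K_i$ by a positive observable. By compactness, there are finitely many observables $O\geq0$ and a number $\eta>0$ such that, for each $i$ and $\omega\in\mathcal S$, one of them satisfies
$${\rm Tr}\,O\omega\geq\max_{\omega'\in K_i}{\rm Tr}\,O\omega'+\eta. \tag{7}$$

The spectral projectors of the devices belong to the group algebra. Consequently, $\mathcal N_i^\dagger(O)$ is the image, under the chosen representations, of a fixed element
$$z_{i,O}\in M_{k^{2n+1}}(\mathbb C)\otimes\mathbb C[\Gamma^t]^{\otimes2(n-1)}.$$
Its norm is the supremum of ${\rm Tr}\,O\mathcal N_i(\rho)$ over inputs. By (7), it suffices to find finite-dimensional representations for which each of these finitely many norms exceeds its regular value by less than $\eta$.

**Choice of representations.** Embed $\widehat G$ in a symmetric group. A finite graph product of symmetric groups is a Coxeter group, and by the normal form theorem $\Gamma$ embeds in it. So $\Gamma^t$ is a subgroup of a finitely generated Coxeter group.

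The regular representation of a group restricts on a subgroup to a multiple of the subgroup's regular representation. Theorem 12 thus gives finite-dimensional representations $\varphi_m$ of $\Gamma^t$ that satisfy (8).

Conjugating the spectral projectors amounts to using the representation $\gamma\mapsto\overline{\varphi_m(\iota\gamma)}$, where the automorphism $\iota$ inverts each cell group. These representations also satisfy (8).

Enumerate the $q=n(n-1)$ ordered pairs, and assign $\varphi_{m_1},\ldots,\varphi_{m_q}$ to them. Each party holds at most one device from any given pair. Take the limit superior of each norm as $m_q\to\infty$, then as $m_{q-1}\to\infty$, and so on.

At every step, the remaining tensor factors form a matrix algebra over the reduced C\*-algebra of a power of $\Gamma$. This algebra is exact, so Theorem 13 applies. The iterated limit superior is therefore at most the regular norm. Hence some finite choice of $m_1,\ldots,m_q$ meets all the required inequalities. For this choice,
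$$D(\mathcal N_i(\rho)\|\pi)<\varepsilon\qquad\text{for all }i\text{ and }\rho .$$

**Proof of Theorem 2.** Let the input space of $\mathcal N$ be the direct sum of the input spaces of the $\mathcal N_i$. The channel measures the index $i$, applies $\mathcal N_i$, and does not report the index. Its outputs are mixtures of outputs of the $\mathcal N_i$, so convexity gives the first property.

For the second, the sender uses the $i$th summand in the $i$th channel use. She prepares the encoding of Lemma 5, together with a maximally entangled state for each pair of devices. By Proposition 9, the receiver obtains exactly the information that Lemma 5 requires. $\blacksquare$

**Proof of Corollary 3.** Theorem 1 gives $C-\chi\leq\log k$, which also settles the case $k=1$. For $k\geq2$, the channel of Theorem 2 has Kraus operators of the form $|z\rangle\otimes K$, where $K$ maps into $\mathbb C^k$. It thus has rank at most $k$, and it satisfies $C-\chi\geq\log k-2\varepsilon$.

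If Theorem 1 held with a constant $c$ in place of $\log k$, letting $\alpha\to1$ would give $C\leq\chi+c$. Hence $c\geq\log k$. $\blacksquare$

### 8.1 Consequence for Hadamard channels

The second class treated in [6] consists of the complements of entanglement-breaking channels. Our example has a counterpart there for the minimum output entropy $H_{\min}$.

**Corollary 11.** *For every $k\geq2$ and $\varepsilon>0$, there are an integer $n$ and a channel $\mathcal M$, obtained by discarding a $k$-dimensional subsystem from the output of a Hadamard channel, such that*
$$H_{\min}(\mathcal M)-\tfrac1nH_{\min}(\mathcal M^{\otimes n})\geq\log k-2\varepsilon .$$

**Proof.** Dilate the channel $\mathcal N$ of Theorem 2 to an isometry into $ZQE$, where $Z$ is the classical output. The marginal channel to $Z$ is a measurement, so the channel to $QE$ is Hadamard. Discarding $Q$ gives the complement $\mathcal M$ of $\mathcal N$.

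Complementary channels have equal minimum output entropies, and so do their tensor powers. If $d$ is the output dimension of $\mathcal N$, the two properties in Theorem 2 give
$$H_{\min}(\mathcal N)\geq\log d-\varepsilon,\qquad n\log d-H_{\min}(\mathcal N^{\otimes n})\geq\chi(\mathcal N^{\otimes n})\geq(n-r)\log k.\qquad\blacksquare$$

## 9 Conclusion

The strong converse of [6] extends from rank one to rank $k$ at the price of $\log k$ bits per channel use, and in the worst case the whole price must be paid. The gap is approached by channels whose Holevo information tends to zero, and it can be used to send quantum information without error.

Three questions remain. Our argument does not bound the input dimension, and the classical output register is very large, so small examples would be of interest. We have shown that $\log k$ is the best constant valid for all $\alpha\in(1,2]$, but we have not found the best constant at a fixed $\alpha>1$. Finally, Corollary 11 concerns the minimum output entropy, and we have not determined the corresponding gap for the capacity.

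## Appendix

We state the external results used in Sections 7 and 8. The left regular representation is denoted by $\lambda$.

**Theorem 12** (Magee and Thomas [25]). *Every finitely generated Coxeter group $\Lambda$ has finite-dimensional unitary representations $\varphi_m$ such that*
$$\limsup_{m\to\infty}\|\varphi_m(z)\|\leq\|\lambda(z)\|\qquad\text{for all }z\in\mathbb C[\Lambda]. \tag{8}$$

**Theorem 13** (Exact coefficients; see [26, Section 9] and [27]). *Suppose that finite-dimensional representations of a group $\Lambda$ satisfy (8), and let $\mathcal B$ be an exact C\*-algebra. Then (8) holds for all $z\in\mathcal B\otimes\mathbb C[\Lambda]$, with minimal tensor norms. The reduced C\*-algebra of a countable linear group is exact, as are matrix algebras over it.*

The first assertion follows from the definition of exactness. Condition (8) gives a $*$-homomorphism from $C_r^*(\Lambda)$ to $\prod_mM_{d_m}/\bigoplus_mM_{d_m}$, where $d_m=\dim\varphi_m$. Exactness lets one take this quotient after tensoring with $\mathcal B$, and the quotient norm is the limit superior. The second assertion applies to powers of $\Gamma$ because finitely generated Coxeter groups are linear.

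**Theorem 14** (Winter [28]). *If finite-dimensional states $\omega_{CE}$ and $\omega'_{CE}$ satisfy $\frac12\|\omega-\omega'\|_1\leq\eta\leq1$, then*
$$|H(C|E)_\omega-H(C|E)_{\omega'}|\leq2\eta\log\dim C+(1+\eta)\,h_2\!\left(\frac{\eta}{1+\eta}\right),$$
*where $h_2$ is the binary entropy.*
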